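# THE RELIABILITY PARAMETER IN GLOBAL MINIMIZATION OF HÖLDER FUNCTIONS: A THRESHOLD AT N/ln 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive algorithms of Lera and Sergeyev minimize a Hölder function with exponent $1/N$ by estimating its Hölder constant from adjacent trial points and multiplying the estimate by a reliability parameter $r$. This paper determines what a given $r$ guarantees. Let $G$ be the worst-case length of a subinterval of $[0,1]$ that an infinite run never samples. It is also the critical width of a basin above which convergence to the global minimizer is certain. For the algorithm with a global estimate and all $N\ge2$, $r\ge2$, it is proved that $1/G$ is within absolute constant factors of $1+(r-N/\ln4)^+(\ln N)/N$. Half of the interval can be missed when $2\le r\le N/\ln4-2$. Exact constants are found for fixed $N$ and $r\to\infty$. The order of $G$ is also determined for the local tuning algorithm of Lera and Sergeyev and for two modified estimates, one of which removes the threshold.

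*AMS subject classification:* 65K05, 90C26, 90C56.

*Key words:* Global optimization, Hölder functions, adaptive estimates, reliability parameter.

## 1 Introduction

Let $N\ge2$ be a known real number. We study the problem

$$\min\{f(x):\ x\in[0,1]\}\tag{1.1}$$

for a function that is accessible only through its values and satisfies

$$|f(x)-f(y)|\le h|x-y|^{1/N},\qquad x,y\in[0,1],\tag{1.2}$$

with an unknown constant $h<\infty$.

For known $h$, Gourdin, Jaumard and Ellaia [1] extended the method of Piyavskii [8] to this problem. Lera and Sergeyev [3] simplified the choice of the new point, which allowed them to treat unknown $h$. Following Strongin (see [13]), they replace $h$ by $r$ times an estimate built from the Hölder quotients of adjacent trial points. The estimate is either global or locally tuned in the manner of [10]. Adaptive estimates remain in use in later methods, such as [4] and [9].

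It is proved in [3, Theorem 3.8] that for each $f$ all sufficiently large $r$ give global convergence. The value supplied by this argument is $h/\xi$, where $\xi$ is a lower cutoff for the estimate, equal to $10^{-8}$ in the experiments. In the opposite direction, Hansen, Jaumard and Lu [2] showed in the Lipschitz case that the optimum can be missed however large the multiplier is; see also [12]. The methods of [5] and [6] avoid the difficulty by eventually sampling everywhere. None of these results says what a given finite $r$ guarantees.

The last experiment of [3] suggests that the answer depends strongly on $N$. There the global estimate was run with $r=1.3,\ 1.7,\ 2.8,\ 9.3,\ 15$ for $N=5,\ 10,\ 20,\ 40\text{–}80,\ 100$, respectively. We therefore ask: *how long an interval can these algorithms leave without a trial, and how must $r$ grow with $N$ to prevent it?*

Denote the worst-case length by $G(N,r)$, and put $r_N=N/\ln4$. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants. For infinite runs and all $N\ge2$, $r\ge2$, we obtain the following.

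| Estimate of the Hölder constant | $G(N,r)\asymp$ |
|---|---|
| local tuning, as defined in [3] | $r^{-1/N}$ |
| global estimate of [3] | $\big(1+(r-r_N)^+\,(\ln N)/N\big)^{-1}$ |
| running maximum of the global estimate | $\min\{1,\ (2r_N/(r+r_N))^N\}$ |
| global estimate combined with the observed range of $f$ | $r^{-N}$ |

The second line is the main result. For every fixed $w\le1/2$, the parameter needed to guarantee $G<w$ turns out to be $(1+o(1))N/\ln4$ as $N\to\infty$.

Two effects are responsible, and neither occurs in the Lipschitz case. First, bounded quotients on successive scales can add up to a descent of order $N$. This produces the threshold. Second, the largest adjacent quotient can *decrease* when the partition is refined. This produces the slow decay beyond the threshold.

Section 2 describes the algorithms. Section 3 relates $G$ to convergence and proves the basic inequalities. The global estimate is analysed in Section 4 and the other estimates in Section 5. Section 6 concludes.

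## 2 The algorithms

Put $\alpha=1/N$, and fix $r>1$ and $\xi>0$. An evaluation of $f$ is called a *trial*. We use the scheme of [3] without its stopping rule.

**General scheme.**

STEP 0. Make trials at $x^1=0$ and $x^2=1$.

STEP 1. After $k$ trials, order the trial points as $0=x_1<\dots<x_k=1$. Put $z_i=f(x_i)$, $\Delta_i=x_i-x_{i-1}$, and
$$H_i=|z_i-z_{i-1}|/\Delta_i^{\alpha},\qquad H^k=\max_{2\le i\le k}H_i .$$

STEP 2. Choose estimates $m_i$, $2\le i\le k$, by one of the rules below.

STEP 3. Compute the points and the *characteristics*
$$y_i=\frac{x_{i-1}+x_i}{2}-\frac{(z_i-z_{i-1})\Delta_i^{1-\alpha}}{2rm_i},\tag{2.1}$$
$$M_i=\min\{z_{i-1}-rm_i(y_i-x_{i-1})^\alpha,\ z_i-rm_i(x_i-y_i)^\alpha\}.\tag{2.2}$$

STEP 4. Select the leftmost interval with the least characteristic, make the next trial at its point $y_i$, and return to STEP 1.

The first two rules are Algorithms 2.2 and 2.3 of [3].

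ALGORITHM GE (global estimate). Set $m_i=\max\{\xi,H^k\}$.

ALGORITHM LT (local tuning). Omitting undefined terms, set
$$m_i=\max\Big\{\xi,\ H_{i-1},\ H_i,\ H_{i+1},\ H^k\Delta_i\big/\max_j\Delta_j^{\alpha}\Big\}.$$

For $f(x)=x$ we have $H^k=\max_i\Delta_i^{1-\alpha}$, so $H^k$ can indeed decrease. We compare GE with two modifications.

ALGORITHM RM (running maximum). Set $m_i=\max\{\xi,H^2,\dots,H^k\}$.

ALGORITHM GR (global estimate with range). Set $m_i=\max\{\xi,\ H^k,\ \max_jz_j-\min_jz_j\}$.

All four rules satisfy $\max\{\xi,H_i\}\le m_i\le\max\{\xi,h\}$. In GE, RM and GR the estimate does not depend on $i$, and we denote it by $\mu_k$.

DEFINITION 2.1. *The gap of a run is the supremum of the lengths of open subintervals of $[0,1]$ containing no trial point. The number $G(N,r)$ is the supremum of the gap over all $f$ satisfying (1.2) with some $h<\infty$.*

Multiplying $f$ and $\xi$ by the same positive number does not change the run. Thus $G$ does not depend on $\xi$, and in examples we may take $\xi$ as small as we wish.

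Throughout, $C$ denotes positive absolute constants, and

$$q=2^\alpha,\qquad \ell=\frac{r-1}{2r},\qquad \bar\ell=1-\ell,\qquad \omega=\frac\ell2,\qquad \chi=\alpha\ln\frac1\omega,$$
$$\rho_-=\frac1{e^{\chi}-1}=\frac{\omega^\alpha}{1-\omega^\alpha},\qquad \rho_+=\frac1{2(1-\bar\ell^{\,\alpha})}.$$

For $r\ge2$ we have $\ell\ge1/4$ and $1/2<\rho_-\le r_N\le\rho_+\le2N$. Moreover, for $r\ge 2$,

$$r\le r_N-2\ \Longrightarrow\ r<\rho_-,\tag{2.3}$$
$$r>r_N-2\ \Longrightarrow\ |\rho_\pm-r_N|\le C\ \text{ and }\ |1/\chi-r_N|\le C.\tag{2.4}$$

To check these, use $1/x-1/2\le1/(e^x-1)\le1/x$. Since $\ln(1/\omega)\le(1+1/r)\ln4$, we get $\rho_-\ge r_Nr/(r+1)-1/2$, which gives (2.3). In (2.4) we have $r\ge r_N/2$, so both $\ln(1/\omega)$ and $2\ln(1/\bar\ell)$ equal $\ln4+O(1/N)$. Both are also bounded away from zero.

## 3 Convergence properties

A *cell* is an interval between trial points that are adjacent at some iteration. At such an iteration the cell is called *current*. The cells form a binary tree with root $[0,1]$, and a cell that is never divided is a *leaf*.

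For a cell $J$, let $z_J$, $b_J$ and $d_J$ be the minimum, the mean and the absolute difference of its two endpoint values. Put $H_J=d_J/|J|^\alpha$, and call $J$ *flat* if $d_J=0$. We write $m_J$ and $M_J$ for the estimate and the characteristic of a current cell.

LEMMA 3.1. *The point (2.1) divides a current cell $J$ into two parts, the shorter of which has length $\sigma_J\in[\ell|J|,\,|J|/2]$. If $J$ is flat, then $\sigma_J=|J|/2$. In all cases,*
$$M_J=z_J-rm_J\sigma_J^\alpha.\tag{3.1}$$

PROOF. Put $\theta=H_J/(rm_J)\le1/r$. The parts have lengths $(1\mp\theta)|J|/2$, and the shorter one adjoins the endpoint with value $z_J$. The other term in (2.2) exceeds the right side of (3.1) by
$$rm_J|J|^\alpha\Big[\theta-\Big(\frac{1+\theta}2\Big)^\alpha+\Big(\frac{1-\theta}2\Big)^\alpha\Big].$$
The bracket is concave on $[0,1]$ and vanishes at both ends, so it is nonnegative. □

A cell of generation $p$ therefore has length between $\ell^p$ and $\bar\ell^{\,p}$. Hence the lengths of the selected cells tend to zero, and every open interval free of trials lies in a leaf. The gap is the length of the longest leaf, or zero if there is none.

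DEFINITION 3.1. *A function $f$ has a basin of width $w$ if there are an open interval $B\subset(0,1)$ of length $w$ and a point $x^*\in B$ with the following properties. On $B$, the function strictly decreases up to $x^*$ and strictly increases after it. Also, $f(x)<f(y)$ whenever $x\in B$ and $y\notin B$.*

THEOREM 3.2. *Consider any of the four algorithms. If $w>G(N,r)$, the trial sequence converges to the global minimizer for every function satisfying (1.2) that has a basin of width $w$. If $0<w<G(N,r)$, there is such a function whose basin receives no trial.*

PROOF. The first part follows the pattern of [3, Section 3]. Let $x'$ be a limit point of the trials. Along a subsequence of iterations the least characteristic tends to $f(x')$. By (3.1), $f(x')$ does not exceed any trial value. Since $m_K\ge\xi$, we also have $f(x')<z_K$ for every leaf $K$.

If $w>G$, some trial lies in $B$, and therefore $x'\in B$. Suppose $x'\ne x^*$. Between these two points $f<f(x')$, so the open interval between them contains no trial and lies in a leaf $K$. The limit point $x'$ must be an endpoint of $K$. This contradicts $f(x')<z_K$.

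If $w<G$, take a function $f$ having a leaf longer than $w$, and let $B$ be the concentric open interval of length $w$. Redefine $f$ inside the leaf as a continuous piecewise linear function, with value $\min f-1$ at the ends of $B$ and $\min f-2$ at its centre. The run does not change. □

For upper bounds it is convenient to *complete* a run. We replace $f$ by its linear interpolant on every leaf, and bisect every leaf indefinitely. The intervals so obtained are also called cells, and their quotients $H_J$ do not exceed that of their leaf. The completed function is continuous and has the same trial values. Its minimum $f_*$ is the infimum of these values.

The next lemma is a form of the standard chaining argument. Its constant will determine the threshold.

LEMMA 3.3. *Suppose $H_J\le\mu$ for all cells $J\subseteq K$. Then for every cell $K'\subseteq K$,*
$$|b_{K'}-b_K|\le\mu\rho_+(|K|^\alpha-|K'|^\alpha).$$
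*In a completed run, $|f-b_K|\le\mu\rho_+|K|^\alpha$ on $K$.*

PROOF. If $J'$ and $J''$ are the children of $J$, then
$$|b_{J'}-b_J|=d_{J''}/2.\tag{3.2}$$
Since $|J'|\le\bar\ell|J|$, the right side is at most $\mu|J|^\alpha/2\le\mu\rho_+(|J|^\alpha-|J'|^\alpha)$. Sum along the chain from $K$ to $K'$. For the last assertion, let $K'$ shrink to a point. □

For lower bounds we shall choose the trial values as the run proceeds.

LEMMA 3.4. *If values are assigned to the successive trial points so that $\sup_JH_J<\infty$, then they are the values of a function satisfying (1.2).*

PROOF. By the first assertion of Lemma 3.3, there is a number $A$ such that any two trial values in a cell $K$ differ by at most $A|K|^\alpha$.

Let $x<x'$ be trial points, and put $\delta=x'-x$. The maximal cells of length at most $\delta$, together with the leaves longer than $\delta$, form a finite partition of $[0,1]$. None of these long leaves overlaps $(x,x')$, and the other cells of the partition have length at least $\ell\delta$. So at most $2+1/\ell$ of them cover $[x,x']$.

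Thus (1.2) holds at the trial points with $h=(2+1/\ell)A$. McShane's formula $\inf_k\{f(x^k)+h|x-x^k|^\alpha\}$ extends the values to $[0,1]$ with the same constant [7]. □

We now show that a single leaf constrains all sufficiently short cells.

LEMMA 3.5. *Consider a completed run of GE, RM or GR that has a leaf $I$ of length $X$. Then*
$$\xi\le\limsup_k\mu_k\le\frac{z_I-f_*}{r(\ell X)^\alpha}.\tag{3.3}$$
*Let $Z$ be the largest $z_K$ over the cells $K\supseteq I$, and put $u=(Z-f)/(Z-f_*)$. Let $u_J$ be the larger endpoint value of $u$ on $J$, and let $D_J$ be the absolute difference of its endpoint values. If*
$$s_J:=\Big(\frac{|J|}{2\ell X}\Big)^\alpha<1,$$
*then*
$$D_J\le\frac qr\max\Big\{s_J,\ \frac{s_Ju_J}{1-s_J}\Big\}.\tag{3.4}$$

PROOF. Put $a=(\ell X)^\alpha$. Let $J$ be selected at iteration $k$, and let $K$ be the current cell containing $I$. From $M_J\le M_K$ and Lemma 3.1,
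$$r\mu_ka(1-s_J)\le z_K-z_J.\tag{3.5}$$
For large $k$ we have $K=I$, and $s_J\to0$. This gives (3.3), and in particular $Z>f_*$.

If $J$ is divided by the algorithm and $s_J<1$, then (3.5) gives $H_J\le(Z-z_J)/(ra(1-s_J))$. If $J$ is a leaf or lies in one, (3.3) gives $H_J\le(Z-f_*)/(ra)$. Multiplying by $|J|^\alpha=qas_J$ and dividing by $Z-f_*$ yields (3.4). □

Note that $\max u=1$, and that $u=0$ at an endpoint of a cell containing $I$. By (3.4), $D_J\le2qs_J/r$ whenever $s_J\le1/2$. For $r\ge2$, Lemma 3.3 therefore gives
$$\max_Ku-\min_Ku\le2q\rho_+/r\le6N/r\qquad\text{if }s_K\le1/2.\tag{3.6}$$

## 4 The global estimate

### 4.1 Below the threshold

Our examples use a midpoint displacement in the spirit of Takagi's function, adapted to the points chosen by the algorithm.

Let $P$ be a flat cell with endpoint value $c$. A *step of size $D$* in $P$ is the following rule for assigning values.

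- When $P$ is divided, its midpoint receives the value $c-D$.
- When the left half of $P$ is divided, the new point also receives $c-D$. The flat cell between these two points is the *successor* of $P$.
- The right half of $P$ and the other child of the left half are the *side cells*. Inside them, values are assigned by linear interpolation.

The left half, the side cells and the successor all have length at least $\omega|P|$.

A *staircase* consists of a step in a flat cell, then a step in its successor, and so on. Once its first cell has appeared, exactly one of its successive flat cells or their left halves is current. We call that cell *active*.

THEOREM 4.1. *For GE and RM, $G(N,r)\ge1/2$ whenever $1<r<\rho_-$, that is, whenever $r>1$ and*
$$\Big(1+\frac1r\Big)^N>\frac{4r}{r-1}.\tag{4.1}$$
*In particular, this holds for $2\le r\le N/\ln4-2$.*

PROOF. Take $\xi\le1$ and $f(0)=f(1/2)=f(1)=0$. The cell $P_0=[0,1/2]$ is then selected before $Q_0=[1/2,1]$. In $P_0$ build a descending staircase $P_0,P_1,\dots$ with steps $(\omega|P_j|)^\alpha$. In $Q_0$ build an ascending staircase $Q_0,Q_1,\dots$ with steps $-(\omega|Q_j|)^\alpha$; it will matter only in Section 5.

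Every cell has $H_J\le1$. Hence $\mu_k\le1$, and Lemma 3.4 provides a Hölder function with these values.

For $x\ge\omega|P_j|$ we have $(\omega|P_j|)^\alpha\ge\rho_-(|P_j|^\alpha-x^\alpha)$, and similarly for $Q_j$. Summation gives
$$-z_{P_j}\ge\rho_-(2^{-\alpha}-|P_j|^\alpha),\qquad z_{Q_j}\ge\rho_-(2^{-\alpha}-|Q_j|^\alpha).\tag{4.2}$$
After $P_0$ has been divided, the active cell $A$ of the descending staircase satisfies
$$-z_A\ge\rho_-(4^{-\alpha}-\sigma_A^\alpha)>0.\tag{4.3}$$
For $A=P_j$ this follows from (4.2) and $\sigma_A=|P_j|/2$. For the left half of $P_j$, add one more step and use $\sigma_A\ge\omega|P_j|$.

If $Q_j$ is selected, then $M_{Q_j}\le M_A$. Since $\mu_k\le1$, this implies
$$0<z_{Q_j}-z_A\le r\big((|Q_j|/2)^\alpha-\sigma_A^\alpha\big).\tag{4.4}$$
For $j=0$ and $r<\rho_-$, this contradicts (4.3). Thus $Q_0$ is a leaf. The last assertion follows from (2.3). □

For example, (4.1) holds for $r=1.1$, $1.5$ and $2$ as soon as $N\ge6$.

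### 4.2 The order of the gap

The following criterion is an approximate converse of Lemma 3.5. It relies on GE forgetting the quotients of divided cells.

LEMMA 4.2. *Consider a run of GE with $\xi\le1/r$, in which all trial values in $[0,X_0]$ are zero, where $0<X_0<1$. For a cell $J$ put*
$$v_J=-z_J,\qquad \eta_J=2\ell|J|/X_0,\qquad \nu_J=rH_J(X_0/2)^\alpha .$$
*Suppose that*

*i) at every iteration some current cell $P$ satisfies $v_P>\max\{0,\,1-\eta_P^\alpha\}$;*

*ii) every cell $J$ satisfies $\nu_J\le1$ or $\nu_J(1-\eta_J^\alpha)<v_J$.*

*Then no cell contained in $[0,X_0]$ is divided. In particular, the gap is at least $\ell X_0$.*

PROOF. Suppose such a cell is selected at iteration $k$, and put $\nu=r\mu_k(X_0/2)^\alpha$. Its characteristic is at least $-\nu$. Every current cell $J$ has $M_J\le-v_J-\nu\eta_J^\alpha$, and therefore $v_J\le\nu(1-\eta_J^\alpha)$.

By i), $\nu>1$, so $\mu_k>\xi$. Hence $\mu_k=H_J$ for some current cell $J$. This cell has $\nu_J=\nu$ and violates ii). □

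We shall use two simple facts. First, $\nu_J\le rd_J\eta_J^{-\alpha}$. Second, if all trial values are nonpositive, then ii) holds for flat cells and for cells with $\eta_J\ge1$.

THEOREM 4.3. *For GE and all $N\ge2$, $r\ge2$,*
$$G(N,r)\asymp\Big(1+\Big(r-\frac N{\ln4}\Big)^{+}\,\frac{\ln N}{N}\Big)^{-1}.$$

PROOF OF THE UPPER BOUND. We may assume $r>r_N$. Take a leaf of length $X$ and use the notation of Lemma 3.5. We must prove
$$(r-r_N)\ln N\le CN/X.\tag{4.5}$$
If $N<20$, the maximal cells with $s_K\le1/2$ partition $[0,1]$ into at most $C/X$ parts. Since $u$ takes the values $0$ and $1$, (3.6) gives $r\le C/X$, which suffices.

Let $N\ge20$, and put
$$\tau=5/N,\qquad \beta=q\rho_+/r,\qquad t_J=1-s_J,\qquad \varepsilon_J=\frac{qs_J}{rt_J}.$$
Then (3.4) reads $D_J\le\varepsilon_J\max\{t_J,u_J\}$. Since $q\ln4<2$,
$$\varepsilon_J\le\frac2{Nt_J}\le\frac15\qquad\text{if }t_J\ge2\tau.\tag{4.6}$$
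Let $\mathcal P$ be the partition of $[0,1]$ into the maximal cells with $t_J\ge2\tau$. Let $W$ be the largest value of $\max\{3\tau,u\}$ at its nodes. We bound $W$ from below by following nested cells, and from above by moving along $\mathcal P$.

*Step 1: $W\ge\tau^\beta$.* This is clear if $\tau^\beta<2\tau$. Otherwise $\beta<1$, and the function
$$\varphi(t)=\Big(\frac{t-\tau}{1-\tau}\Big)^\beta$$
is concave. It satisfies $\varphi(2\tau)\ge\tau^\beta\ge2\tau$ and $\varphi(1)=1$. Hence $\varphi(t)\ge t$ on $[2\tau,1]$.

Let $\bar u_J$ be the mean of the endpoint values of $u$ on $J$. We claim that if $t_J\ge2\tau$ and $\bar u_J\le\varphi(t_J)$, then each child $J'$ of $J$ satisfies
$$\bar u_{J'}-\varphi(t_{J'})\le\bar u_J-\varphi(t_J).\tag{4.7}$$

Write $s,t,\varepsilon$ for $s_J,t_J,\varepsilon_J$, and let $K$ be the other child. We have $u_J=\bar u_J+D_J/2$, $u_K\le u_J+D_K$ and $s_K\le s$. So (3.4) gives
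$$D_J\le\varepsilon\big(\varphi(t)+D_J/2\big),\qquad D_K\le\varepsilon\big(\varphi(t)+D_J/2+D_K\big).$$
It follows that $D_K\le\varepsilon\varphi(t)/(1-\varepsilon)^2$. By (4.6), $t(1-\varepsilon)^2\ge t-4/N$. Using (3.2), we obtain
$$\bar u_{J'}-\bar u_J\le\frac{D_K}2\le\frac{qs\,\varphi(t)}{2r(t-4/N)}.$$

On the other hand, $t_{J'}\ge t+\delta$, where $\delta=s/(2\rho_+)\le1/N$. The inequality $(1+x)^\beta-1\ge\beta x/(1+x)$ gives
$$\varphi(t_{J'})-\varphi(t)\ge\frac{\beta\delta\,\varphi(t)}{t-\tau+\delta}\ge\frac{qs\,\varphi(t)}{2r(t-4/N)}.$$
This proves (4.7).

Take a chain of cells $J_0\supset J_1\supset\cdots$, with $J_0\in\mathcal P$, that shrinks to a point where $u=1$. The numbers $\bar u_{J_j}-\varphi(t_{J_j})$ tend to zero. If the first were negative, (4.7) would make the sequence nonincreasing, which is impossible. Therefore $W\ge\bar u_{J_0}\ge\varphi(2\tau)\ge\tau^\beta$.

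*Step 2: $W\le3\tau\exp(CN/(rX))$.* The condition $t_J\ge2\tau$ means
$$|J|\le\delta_0:=2\ell X(1-10/N)^N,$$
and $2^{-21}X\le\delta_0<X$. The cells of $\mathcal P$ are longer than $\delta_0/4$. So there are at most $C/X$ of them, and each satisfies $t_J\le2\tau+\alpha\ln4\le3\tau$.

By (3.4), the values of $\max\{3\tau,u\}$ at the two ends of $J\in\mathcal P$ differ by a factor of at most
$$(1-\varepsilon_J)^{-1}\le e^{2\varepsilon_J}\le e^{N/r}.$$
Since $\delta_0<X$, the function $u$ vanishes at a node of $\mathcal P$. Multiplying these factors, starting from that node, proves the bound.

*Step 3.* The two bounds on $W$ give
$$(1-\beta)\ln(N/5)\le\ln3+CN/(rX).$$
Multiply by $r$ and use $\beta r=q\rho_+\le r_N+C$, which follows from (2.4). We get
$$(r-r_N)\ln(N/15)\le r_N\ln3+C\ln N+CN/X .$$
As $N\ge20$ and $X\le1$, this implies (4.5).

PROOF OF THE LOWER BOUND. By Theorem 4.1 we may assume $r\ge\rho_-$. Then (2.4) applies. The example will consist of a plateau, a ramp and a staircase.

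*Step 1: the depths of the staircase.* Put
$$\kappa_i=\frac1{r(e^{i\chi}-1)},\qquad a_j=2\prod_{i>j}(1+\kappa_i)^{-1}\quad(j\ge2).$$
Since $1/r\le e^\chi-1$, for $i\ge2$ we have $\kappa_i\le1/i$ and
$$1+\kappa_i\le1+\frac{e^\chi-1}{e^{i\chi}-e^\chi}=\frac{1-e^{-i\chi}}{1-e^{-(i-1)\chi}}.$$
The resulting product telescopes, so
$$a_j>1-\omega^{j\alpha}.\tag{4.8}$$
Furthermore, by (2.4),
$$\sum_{i\ge3}\kappa_i\ge\frac1{r\chi}\int_{3\chi}^\infty\frac{dx}{e^x-1}\ge\frac1{r\chi}\ln\frac1{3\chi}\ge\frac{r_N}r\ln N-C.$$
Since $\ln(1+\kappa_i)\ge\kappa_i-1/(2i^2)$, we conclude that
$$\ln(Na_2)\le(1-r_N/r)\ln N+C.\tag{4.9}$$

*Step 2: the values.* Put
$$X_0=\Big(2+\frac{2r}N\big(1+\ln^+(Na_2)\big)\Big)^{-1},\qquad \Lambda=\frac N{2rX_0}.$$
Define a continuous function $v$ as follows. It vanishes on $[0,X_0]$, then solves $v'=\Lambda\max\{v,\alpha\}$ until it reaches $a_2$, and is constant afterwards. The ramp has length at most $(1+\ln^+(Na_2))/\Lambda=1-2X_0$. Thus $v=a_2$ on $[1-X_0,1]$.

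Assign the value $-v(x)$ to each trial point $x$, with one exception. Let $P_2$ be the first cell containing $1$ whose length is at most $X_0/4$, if such a cell appears. Inside it, build a staircase $P_2,P_3,\dots$ whose step in $P_j$ has size $a_{j+1}-a_j=a_j\kappa_{j+1}$. Then $v_{P_j}=a_j$ and $\omega^j\le\eta_{P_j}\le1/4$.

*Step 3: the hypotheses of Lemma 4.2.* Before $P_2$ appears, the current cell containing $1$ has $v_J=a_2$ and $\eta_J\ge\omega^2$. Afterwards, the active cell has $v_J=a_j$ and $\eta_J\ge\omega^j$ for some $j$. So i) follows from (4.8).

For ii), first let $J$ be a cell whose endpoint values come from $-v$. We may assume $\eta=\eta_J<1$. Since $d_J\le\Lambda|J|\max\{v_J,\alpha\}$ and $|J|\le2\eta X_0$,
$$\nu_J\le N\eta^{1-\alpha}\max\{v_J,\alpha\}.$$
If $v_J\le\alpha$, then $\nu_J\le1$. Otherwise
$$\nu_J(1-\eta^\alpha)\le v_J\sqrt\eta\,\ln(1/\eta)<v_J.$$

Any other non-flat cell $J$ is the left half $S$ of some $P_j$, or is contained in a side cell $S$ of some $P_j$. In both cases
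$$d_J=a_j\kappa_{j+1}\,\eta_J/\eta_S,\qquad \omega^{j+1}\le\eta_S\le1/4.$$
The function $\eta^{1-\alpha}-\eta$ increases on $(0,1/4]$, because $(1-\alpha)4^\alpha\ge1$ for $0\le\alpha\le1/2$. Therefore
$$\nu_J(1-\eta_J^\alpha)\le rd_J(\eta_J^{-\alpha}-1)\le ra_j\kappa_{j+1}(\eta_S^{-\alpha}-1)\le a_j<v_J.$$
This proves ii).

The last display also gives $\nu_J\le2/(1-4^{-\alpha})$ inside $P_2$. Since $v$ is Lipschitz, all quotients are bounded, and Lemma 3.4 applies. By Lemma 4.2, $G\ge X_0/4$. Finally, (4.9) and $r/N\le1+(r-r_N)^+/N$ give
$$1/X_0\le C\big(1+(r-r_N)^+(\ln N)/N\big).\qquad\square$$

### 4.3 Exact constants for large r

For large $r$ the cells are nearly dyadic, and $rG(N,r)$ has no limit. Its upper and lower limits can be found exactly.

THEOREM 4.4. *For GE and each fixed $N\ge2$,*
$$\limsup_{r\to\infty}rG(N,r)=c_N,\qquad\liminf_{r\to\infty}rG(N,r)=c_N/2,$$
*where $q=2^{1/N}$ and*
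$$\frac q{c_N}=\frac{q^2-1}4\Big(1+\ln\frac{q^2}{q^2-1}\Big)+\frac{q-1}2\ln\frac2q .$$

Thus $c_2\approx2.857$, and $c_N\sim2N/(\ln2\,\ln N)$ as $N\to\infty$.

PROOF. In this proof implied constants may depend on $N$. Put
$$\psi_j(v)=2^j\max\Big\{q^{-j},\frac v{q^j-1}\Big\}\quad(j\ge1),\qquad\psi=\min\{\psi_1,\psi_2\}.$$
For $j\ge2$ we have $(q^{j+1}-1)/(q^j-1)\le q+1/(q+1)<2$. Hence $\psi_j\ge\psi$ for all $j\ge1$.

On $[0,1]$ the function $\psi$ equals successively
$$2/q,\qquad 2v/(q-1),\qquad 4/q^2,\qquad 4v/(q^2-1),$$
with breakpoints $1-1/q$, $2(q-1)/q^2$ and $1-1/q^2$. Integration shows that $F(v)=\int_0^vdx/\psi(x)$ satisfies $F(1)=q/c_N$. Since $\psi\ge2/q$, we have $c_N\ge2$.

We shall also use that a cell of generation $n=O(\ln r)$ has length $(1+o(1))2^{-n}$, uniformly as $r\to\infty$.

*Upper bounds.* It suffices to consider leaves of length $X\ge1/r$. The generation $p$ of such a leaf is $O(\ln r)$. Use the notation of Lemma 3.5.

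A cell $K$ of generation $p$ is a union of boundedly many cells with $s_J\le1/2$. By (3.6), $u$ varies by $O(1/r)$ on $K$. For a cell $J$ of generation $p+j$ with $j\in\{1,2\}$, we have $s_J=(1+o(1))q^{-j}$, so (3.4) gives
$$D_J\le(1+o(1))\,\frac qr\,2^{-j}\psi_j(u_J).$$
Sum this over the $2^j$ such cells in $K$, and take the better value of $j$. The functions $\psi_j$ are Lipschitz and bounded away from zero. It follows that the values of $F(u)$ at the ends of $K$ differ by at most $(1+o(1))q/r$.

Among the nodes of generation $p$, one has $u=0$ and another has $u=1-O(1/r)$. Hence $F(1)-o(1)\le(1+o(1))2^pq/r$, that is,
$$r2^{-p}\le c_N+o(1).$$
This bounds the upper limit by $c_N$. Along the sequence $r=c2^n$ with fixed $c>c_N$, it forces $p\ge n+1$, and so $rX\le c/2+o(1)$. Letting $c\downarrow c_N$ bounds the lower limit by $c_N/2$.

*Lower bounds.* Fix $0<c<c_N$ and a small $\delta>0$. Define the nondecreasing function
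$$g(v)=(1-\delta)\frac qc\cdot\begin{cases}1,&0\le v<\delta,\\ \psi(v),&\delta\le v\le1.\end{cases}$$
Let $v$ vanish on $[0,\delta]$, then solve $v'=g(v)$ until it reaches $1$, and be constant afterwards. As $\delta\to0$, we have $\delta+\int_0^1dx/g(x)\to c/c_N<1$. So we can fix $\delta$ such that $v(1)=1$.

Run GE on $f=-v$ with $\xi\le1/r$. Let $p$ be the least integer with $r2^{-p}\le c$. We claim that the gap is at least $\ell^p$ for large $r$. This is clear if no cell of generation $p$ containing $0$ appears. Otherwise, let $[0,X_0]$ be that cell; it suffices to verify the hypotheses of Lemma 4.2.

For large $r$ we have $X_0<\delta$, and the current cell containing $1$ satisfies i). For a cell $J$ of generation $p+j$,
$$\nu_J\le(1+o(1))\,\frac cq\,g(v_J)\,(|J|/X_0)^{1-\alpha}.$$
We check ii) in four cases.

- If $j<0$, then $\eta_J>1$.
- If $j>j_0$, where $j_0$ is a large constant independent of $r$, then $|J|/X_0\le2(3/4)^j$ gives $\nu_J\le1$.
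- If $1\le j\le j_0$, then $\eta_J^\alpha=q^{-j}+o(1)$. Since $g\le(1-\delta)(q/c)\psi_j$, we also have $\nu_J\le(1-\delta+o(1))\max\{1,\ v_J/(1-q^{-j})\}$. One of the alternatives in ii) follows.
- If $j=0$, then $\nu_J\le1$ when $v_J<\delta$, and $\nu_J(1-\eta_J^\alpha)=o(1)<v_J$ when $v_J\ge\delta$.

Thus $rG\ge(1-o(1))r2^{-p}$. The number $r2^{-p}$ always exceeds $c/2$, and it equals $c$ when $r=c2^p$. Let $c\uparrow c_N$. □

## 5 The other estimates

Keeping the running maximum leaves the threshold in place, but makes the gap decay much faster beyond it.

THEOREM 5.1. *For RM and all $N\ge2$, $r\ge2$,*
$$G(N,r)\asymp\min\Big\{1,\ \Big(\frac{2r_N}{r+r_N}\Big)^N\Big\}.$$

PROOF. If $r<\rho_-$, use Theorem 4.1. Let $r\ge\rho_-$.

For the upper bound, take a leaf $I$ of length $X$ and put $\mu=\lim\mu_k$. All cells have $H_J\le\mu$. Applying both assertions of Lemma 3.3 to the root gives
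$$z_I-f_*\le b_I-f_*\le\mu\rho_+(2-X^\alpha).$$
By (3.3), $(r+\rho_+)(\ell X)^\alpha\le2\rho_+$. Hence $X\le4\big(2\rho_+/(r+\rho_+)\big)^N$.

For the lower bound, use the two staircases from the proof of Theorem 4.1. If $Q_j$ is selected, then (4.2)–(4.4) and $r\ge\rho_-$ give $(r+\rho_-)|Q_j|^\alpha\ge2\rho_-4^{-\alpha}$. That is,
$$|Q_j|\ge Y:=\tfrac14\big(2\rho_-/(r+\rho_-)\big)^N.$$
The ascending staircase therefore stops. Its last active cell is a leaf, which is either $Q_0$ or has length at least $\omega Y$. In both cases $G\ge Y/8$.

By (2.4), $|\ln(\rho_\pm/r_N)|\le C/N$. So replacing $\rho_\pm$ by $r_N$ changes the two bounds only by bounded factors. Since also $G\le1$, the theorem follows. □

Local tuning performed best in the experiments of [3]. Nevertheless, its worst-case gap decays most slowly as $r$ grows.

THEOREM 5.2. *For LT on $[0,1]$ and all $N\ge2$, $r\ge2$,*
$$r^{-1/N}/32\le G(N,r)\le23\,r^{-1/N}.$$

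PROOF. For the lower bound take $f(x)=\min\{0,1-2x\}$ and $\xi\le1/r$. Suppose that a cell $I=[0,X]$ with $X\le r^{-\alpha}/8$ is selected. Its parent lies in $[0,1/2]$, so $I$ and its neighbour are flat. Thus $m_I\le\max\{\xi,H^kX^{1-\alpha}\}$.

The current cell containing $1$ has characteristic below $-1$. Hence $M_I<-1$, which forces $m_I>\xi$. Consequently
$$M_I\ge-rH^kX/q,\qquad rH^kX>1.$$
A current cell $J$ with $H_J=H^k$ satisfies $M_J\le-rH^k(\ell|J|)^\alpha$. From $M_I\le M_J$ we get $|J|\le2X^N$, and so $H^k\le2|J|^{1-\alpha}\le4X^{N-1}$. Then $4rX^N>1$, a contradiction. The leaf containing $0$ therefore has length at least $r^{-\alpha}/32$.

For the upper bound, consider a completed run with a leaf of length $X$. Put $\Omega=\max f-\min f$ and $\bar\mu_k=\max\{\xi,H^k\}$. All estimates are at most $\bar\mu_k$. The longest current cell $K$ has $|K|\ge X$ and $m_K\ge\bar\mu_k|K|^{1-\alpha}$. Since $\ell^\alpha\ge1/2$, the selected cell $J$ satisfies
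$$\min f-r\bar\mu_k|J|^\alpha\le M_J\le M_K\le\max f-r\bar\mu_kX/2.$$
If $|J|\le\delta:=(X/4)^N$, this gives $\bar\mu_k\le\mu:=4\Omega/(rX)$. This happens for all large $k$. So $\Omega>0$, and every cell of length at most $\delta$ has quotient at most $\mu$.

There are at most $4/\delta$ maximal cells of this kind. By Lemma 3.3,
$$\Omega\le\frac4\delta\cdot2\mu\rho_+\delta^\alpha\le\frac{16N\Omega}{r\delta}.$$
Therefore $X\le4(16N/r)^{1/N}\le23\,r^{-1/N}$. □

Including the observed range in the estimate costs a constant number of operations per iteration, and it removes the threshold.

THEOREM 5.3. *For GR and all $N\ge2$, $r>1$,*
$$\tfrac12\,\ell\,r^{-N}\le G(N,r)\le r^{-N}/\ell .$$

PROOF. For a leaf $I$ of length $X$ we have $\limsup\mu_k\ge z_I-f_*>0$. So (3.3) gives $r(\ell X)^\alpha\le1$.

For the lower bound take $f(x)=\min\{0,1-2x\}$ and $\xi\le1$. This function has Hölder constant $q$, so $\mu_k\le q$. A cell $[0,X]$ with $X\le r^{-N}/2$ has characteristic greater than $-1$, and is never selected. □

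Define the critical value of the reliability parameter by
$$r^*(N,w)=\inf\{r_0>1:\ G(N,r)<w\ \text{ for all }r>r_0\}.$$
By Theorem 3.2, every $r>r^*(N,w)$ gives global convergence for all Hölder functions with a basin of width $w$, whatever $h$ and $\xi$ may be.

COROLLARY 5.4. *For GE there is an absolute constant $w_0>0$ such that*
$$r^*(N,w)-\frac N{\ln4}\ \asymp\ \frac N{w\ln N}\qquad(N\ge2,\ 0<w\le w_0).$$
*For fixed $w\in(0,1/2]$ and $N\to\infty$,*

*i) $r^*(N,w)=(1+o(1))N/\ln4$ for GE;*

*ii) $r^*(N,w)=N/\ln4+O(1)$ for RM;*

*iii) $r^*(N,w)\ge(32w)^{-N}$ for LT, provided $w\le1/64$;*

*iv) $r^*(N,w)\to1$ for GR.*

PROOF. Solve the bounds of Theorems 4.3 and 5.1–5.3 for $r$. The lower bounds in i) and ii) come from Theorem 4.1. □

The threshold is not merely a matter of how $r$ is normalized. For $f(x)=x^{1/N}$, Algorithm GE has $\mu_k\ge1$ at every iteration, and (3.3) bounds the gap by $4r^{-N}$ when $r\ge2$. Now take $N\ge10$ and $r=N/2$. On this function GE covers the whole interval with mesh at most $4(N/2)^{-N}$. On the function of Theorem 4.1, with the same $r$, it never enters one half of the interval.

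## 6 Conclusion

For $N\ge2$ and $r\ge2$, the longest interval that the two adaptive algorithms of [3] can leave unexplored has been determined up to absolute constants. The global estimate has a threshold at $r=N/\ln4$. Its running maximum has the same threshold, while including the observed range of values removes it.

These are worst-case statements, and they do not predict the values of $r$ that suffice for a particular test function. The upper bounds concern infinite runs. The lower bounds remain valid under any stopping rule, since stopping only removes trials. Theorem 5.2 concerns the local tuning formula of [3] on the unit interval; other weights, such as the one in [11], are not covered.
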